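# A square-root barrier for optimal learning with endogenous information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bose, Magdalinos and Makris (2021) prove that beliefs converge exponentially fast when data are driven by a stock of past experimentation and the decision maker follows a rule whose thresholds stay away from zero. We ask what remains of this conclusion when the rule is replaced by optimality. In their two-state model, with a positive initial stock and geometric depreciation, there is a gap in the possible speeds of learning. Under any optimal policy, almost surely, either learning is incomplete or the posterior of the false state is at most $\exp\{-(1-o(1))\sqrt{2I\lambda t}\}$. Likewise, the Bayes error probability either stays away from zero or is at most $\exp\{-(2-o(1))\sqrt{J\lambda t}\}$. Here $\lambda$ is the depreciation rate, $I$ is the Kullback–Leibler information of one isolated experiment, and $J$ is the integral of its Chernoff function. For every linear law of motion we construct payoffs that attain both bounds, the first in the high-impact state. Other payoffs make the log posterior odds in that state grow like any prescribed power of time between $1/2$ and $1$. The second bound is also the exact worst case over a family of problems whose optimal policies all satisfy the threshold condition.

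**Keywords:** Bayesian learning, speed of learning, restless bandit, optimal experimentation, error exponents

**JEL:** C11, C61, D83

## 1 Introduction

An agent can often find out how her choices affect the future only by making them. A consumer who wonders whether indulging creates cravings learns something while the effect of her last indulgence persists, and almost nothing once it has worn off. A firm that wonders whether passing up a technology damages its later opportunities is in the same position.

Bose, Magdalinos and Makris (2021), henceforth BMM, model such problems through a stock of past experimentation that shifts the distribution of the data by an unknown amount. They show that the decision maker (DM) learns the truth exponentially fast. Their theorem assumes that she experiments at every opportunity when the stock is below a threshold, and that her thresholds are bounded away from zero.

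That lower bound restricts behaviour, and an optimizing DM need not respect it. As she grows convinced that experimentation is harmful, she may wait for ever lower stocks before trying again. One might therefore expect that suitable payoffs make complete learning as slow as one likes. We show that they cannot, and we find the slowest possible speed. Throughout, there are two states, payoffs are continuously differentiable, and the stock starts positive and depreciates geometrically. Our results are as follows.

- **A lower bound on speed.** Under any optimal policy, the log posterior odds of the true state either converge or grow at least as fast as $\sqrt{2I\lambda t}$. The error probability either stays away from zero or is at most $\exp\{-(2-o(1))\sqrt{J\lambda t}\}$. The constants $I$, $J$ and $\lambda$ do not involve the payoffs or the discount factor (Theorem 2).
- **Sharpness.** For every linear law of motion, one explicit example attains both bounds, the first in the high-impact state (Theorem 3(i)).
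- **The best uniform bound.** Raising one cost parameter in that example gives problems whose optimal policies satisfy BMM's threshold condition. The worst error probability over these problems is still $\exp\{-(2+o(1))\sqrt{J\lambda t}\}$ (Theorem 3(ii)).
- **Intermediate speeds.** For every linear law of motion and suitable payoffs, the log odds in the high-impact state grow like $t^a$ for any chosen $a\in(1/2,1)$, or like $t/\log t$ (Theorem 4).

The lower bound comes from a property of optimal behaviour. At a zero stock, the gain from experimenting falls at least linearly in the belief that the impact is high, whatever the payoffs. A small stock changes this gain at most linearly. So if the DM is going to experiment again, she is willing to do so by the time the stock is of the order of her remaining doubt. Waiting times are then at most proportional to the log odds, and this produces the square root.

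Section 2 reviews related work and Section 3 sets out the model. Section 4 studies optimal experimentation at low stocks, Section 5 bounds the time between experiments, and Section 6 states the main results. The appendices contain the proofs.

## 2 Related Literature

That optimal experimentation can stop short of the truth is a classical finding; see Rothschild (1974), Easley and Kiefer (1988) and Aghion et al. (1991). Kaji, Kandori and Yamamoto (2026) show that it is the typical outcome in a discounted Gaussian regression problem. Fudenberg and He (2026) give conditions under which the regret of optimal policies vanishes uniformly as the agent becomes patient. We fix the discount factor and ask how slow learning can be when it succeeds.

Slow learning is familiar in models with many agents, as in Vives (1993). Hann-Caruthers, Martynov and Tamuz (2018) show that in the herding model the log-likelihood ratio grows sublinearly, and that suitable signal distributions bring it arbitrarily close to linear growth. Theorem 4 is in the same spirit. Here, however, there is one forward-looking agent, the signal technology is fixed, and only her payoffs vary.

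For independent and identically distributed data, the exponent of the Bayes error probability is the maximum of the Chernoff function (Chernoff (1952)). Our constant involves its integral instead. An integral of this kind governs the tail of the area under a random walk excursion, studied by Duffy and Meyn (2014) and Perfilev and Wachtel (2018). We borrow from that literature the idea of an exponential tilt that declines linearly along the path. Our log odds do not form a random walk, so we prove the required estimates directly.

The closest work is BMM, from which we take the model and the decomposition of the log odds into accumulated information and a martingale. They connect their threshold rule to optimal behaviour under monotonicity and sign conditions on an endogenous net benefit function (their Appendix C). They also report that Bose and Makris (2018) give examples of both complete and incomplete learning. We impose no structure on the optimal policy and do not use BMM's characterization of it.

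## 3 Model

The state of nature is $\theta\in\{\theta_0,\theta_1\}$, with $0\le\theta_0<\theta_1$ and $\Delta\theta=\theta_1-\theta_0$. We call $\theta_1$ the high-impact state. At date $t\ge1$ the stock is $h_t\in[0,H]$, and the DM observes a signal $x_t\in\{0,1\}$. In state $\theta_i$,

$$\mathbb P_i(x_t=1\mid x^{t-1})=\pi_i(h_t):=p+\theta_ih_t,$$

where $x^t=(x_1,\dots,x_t)$ and $\underline p:=\min\{p,1-\pi_1(H)\}>0$.

She then chooses $d_t\in\{0,1\}$, and we call $d_t=1$ an *experiment*. Her payoff is

$$(1-d_t)\,[b(h_t)-x_tc(h_t)],$$

where $b$ and $c$ are continuously differentiable on $[0,H]$ and $0<b<c$. We write $k=c-b$. The stock moves to $h_{t+1}=g_{d_t}(h_t)$, and payoffs are discounted by $\delta\in(0,1)$. In BMM's leading interpretation, $x_t=1$ is a loss-making technology and $d_t=1$ is the decision not to adopt.

The following assumption is maintained throughout.

**Assumption 1.** The maps $g_0,g_1:[0,H]\to[0,H]$ are continuously differentiable, with $g_0(0)=0$ and $q:=g_1(0)>0$. For some $\bar\gamma<1$ they satisfy $0<g_0'\le\bar\gamma$ and $0\le g_1'\le\bar\gamma$. The initial stock $h_1$ is positive.

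Relative to BMM, this adds continuity of the derivatives, a positive initial stock, and geometric depreciation, $g_0'\le\bar\gamma$. The remark that ends Appendix C shows that the last condition cannot be dropped.

Let $\mu_t$ be the posterior probability of $\theta_1$ given $x^t$, with prior $\mu_0\in(0,1)$, and let

$$L_t=\log\frac{\mu_t}{1-\mu_t},\qquad R_t=\mathbb E\min\{\mu_t,1-\mu_t\},$$

where $\mathbb E$ averages over the state. Thus $R_t$ is the probability that the DM's best guess of the state at date $t$ is wrong.

A policy $\sigma$ specifies each $d_t$ as a function of $x^t$. Optimal policies exist by compactness. Every finite history has positive probability, so an optimal policy satisfies the Bellman equation after every history. Ties may be broken in any way.

BMM's learning theorem concerns policies of the form

$$d_t=x_t\mathbf 1\{h_t<\bar h_t(x^{t-1})\},\qquad \inf_t\bar h_t>0\ \ a.s. \tag{3.1}$$

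Their analysis of optimal behaviour uses two further conditions.

**Assumption A.** $b$ and $b-c$ are nonincreasing.

**Assumption B.** Given $\mu_{t-1}$, $x_t=0$ and $d_t=0$, the DM's probability of $x_{t+1}=1$ is increasing in $h_t$.

Our lower bounds need neither condition. Our examples satisfy Assumption A, and they satisfy Assumption B whenever $2\theta_1H<1-p$.

## 4 Optimal Experimentation

Let $U_i^\sigma(h)$ be the expected discounted payoff of $\sigma$ in state $\theta_i$ from initial stock $h$. The value before the current signal is observed is

$$W(h,\mu)=\max_\sigma\,\{\mu U_1^\sigma(h)+(1-\mu)U_0^\sigma(h)\}.$$

Define

$$G(h,\mu)=k(h)+\delta\,[W(g_1(h),\mu)-W(g_0(h),\mu)].$$

The net gain from experimenting at date $t$ is $G(h_t,\mu_t)-(1-x_t)c(h_t)$.

Behaviour at low stocks is governed by

$$\Gamma(\mu)=k(0)+\delta\Big[W(q,\mu)-\frac{b(0)-pc(0)}{1-\delta}\Big].$$

For a DM with zero stock who has just seen $x=1$, this is the gain from experimenting now over never experimenting. Note that $\Gamma(1)$ comes from a problem with no learning.

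**Theorem 1.** *There is $\kappa>0$ with the following properties.*

(i) *$\Gamma$ is continuous, and $\Gamma(\mu)-\Gamma(\mu')\ge\kappa(\mu'-\mu)$ whenever $0\le\mu<\mu'\le1$.*

(ii) *Under any optimal policy, $d_t=1$ if $x_t=1$ and $h_t<\kappa\Gamma(\mu_t)$, and $d_t=0$ if $h_t<-\kappa\Gamma(\mu_t)$.*

*The constant $\kappa$ depends on the payoffs only through a positive lower bound for $b$ and an upper bound for $c$, $|b'|$ and $|c'|$.*

The proof is in Appendix A. The key step is to show that the optimal policy of a DM who is sure of $\theta_1$ does strictly better, from stock $q$, when the state is in fact $\theta_0$. Convexity of $W$ in $\mu$ then carries this strict slope to every belief.

## 5 Learning

Information arrives in bursts. An experiment at zero stock that is never repeated generates the stocks $z_j=g_0^j(q)$, $j\ge0$, where $g_0^j$ is the $j$-th iterate. Let $\psi_i(h)$ be the Kullback–Leibler divergence of Bernoulli$(\pi_i(h))$ from Bernoulli$(\pi_{1-i}(h))$. For $\alpha\in[0,1]$, define the Chernoff function

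$$\phi(\alpha,h)=-\log\big[\pi_1(h)^\alpha\pi_0(h)^{1-\alpha}+(1-\pi_1(h))^\alpha(1-\pi_0(h))^{1-\alpha}\big].$$

Our results are stated in terms of

$$\lambda=-\log g_0'(0),\qquad I_i=\sum_{j\ge0}\psi_i(z_j),\qquad \Phi(\alpha)=\sum_{j\ge0}\phi(\alpha,z_j),\qquad J=\int_0^1\Phi(\alpha)\,d\alpha .$$

The numbers $\lambda$, $I_0$, $I_1$ and $J$ are positive and finite.

Let $\tau_0=0$, and let $\tau_n$ be the date of the $n$-th experiment, or $\infty$ if there is none. *Spell $n$* consists of the dates $\tau_n<t\le\tau_{n+1}$. Its length is $m_n=\tau_{n+1}-\tau_n$, and its initial log odds are $S_n=L_{\tau_n}$. Let $\mathcal F_t$ be the $\sigma$-algebra generated by $x^t$. With $S^\pm=\max\{\pm S,0\}$, put

$$f(S)=\begin{cases}S^+&\text{if }\Gamma(1)\ge0,\\ S^-&\text{if }\Gamma(0)\le0,\\ 0&\text{if }\Gamma(1)<0<\Gamma(0).\end{cases}$$

By Theorem 1(i), exactly one case applies.

**Proposition 1.** *For each $\lambda'\in(0,\lambda)$ there are $C<\infty$ and $\rho\in(0,1)$ such that, under any optimal policy and for all $n,j\ge0$ and $i\in\{0,1\}$,*

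$$\mathbb P_i\big(f(S_n)/\lambda'+j<m_n<\infty\ \big|\ \mathcal F_{\tau_n}\big)\le C\rho^j\quad\text{on }\{\tau_n<\infty\}.$$

*If $\Gamma(1)\ge0$, then all $\tau_n$ are a.s. finite, and $C$ and $\rho$ depend on the payoffs only through $\kappa$.*

An optimizing DM may thus give up for good, but otherwise she rarely waits much longer than $|S_n|/\lambda$.

## 6 Asymptotic Learning

Our main result is the following lower bound on the speed of learning.

**Theorem 2.** *Let Assumption 1 hold and consider any optimal policy.*

(i) *In state $\theta_i$, almost surely, either $L_t$ has a finite limit or*

$$\liminf_{t\to\infty}\frac{(2i-1)L_t}{\sqrt t}\ge\sqrt{2I_i\lambda}.$$

(ii) *Either $\inf_tR_t>0$ or*

$$R_t\le\exp\{-(2-o(1))\sqrt{J\lambda t}\}.$$

(iii) *If $\Gamma(1)\ge0$, the second alternatives hold for every $(h_1,\mu_0)$. The $o(1)$ term can then be chosen independently of the optimal policy, and depends on the payoffs only through $\kappa$. If $\Gamma(1)<0$, the first alternatives hold for some $(h_1,\mu_0)$.*

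The proof is in Appendix B, but a rough calculation explains the constants. In the slowest case, $n$ experiments give log odds of about $In$ and take about $\sum_{j\le n}Ij/\lambda\approx In^2/(2\lambda)$ periods. This suggests (i). For (ii), elapsed time is about $1/\lambda$ times the area under the path of $S_n^+$. A false belief in $\theta_1$ survives for $t$ periods and $N$ experiments with probability about $\exp\{-\lambda t/N-JN\}$, and the most likely $N$ gives the exponent $2\sqrt{J\lambda t}$.

To show that the theorem cannot be improved, take any linear law of motion

$$g_d(h)=\gamma h+qd,\qquad 0<\gamma<1,\qquad H=q/(1-\gamma), \tag{6.1}$$

so that $\lambda=-\log\gamma$. The parameters $p,\theta_0,\theta_1,\delta$ are arbitrary subject to Section 3. Put $\chi=\delta q\theta_1/(1-\delta\gamma)$, and note that $\chi<\theta_1H<1$. For a nondecreasing, continuously differentiable $\beta:[0,H]\to[0,\infty)$, let

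$$\Lambda(h)=\sum_{j\ge0}\delta^{j+1}\big[\beta(\gamma^jq+\gamma^{j+1}h)-\beta(\gamma^{j+1}h)\big].$$

For $\eta\in[0,1]$, consider the payoffs

$$b(h)=1-\frac{\beta(h)}{1-\pi_1(h)},\qquad k=\frac{\chi+\Lambda(0)+\eta}{1-\chi},\qquad c=b+k. \tag{6.2}$$

**Proposition 2.** *There is $\bar\beta>0$ such that, if $\max\beta\le\bar\beta$ and $\eta\in[0,1]$, the payoffs (6.2) satisfy $1/2\le b<c$ and Assumption A. Moreover $\Gamma(1)\ge\eta$, and every optimal policy has $d_t\le x_t$. Assumption B holds if $2\theta_1H<1-p$.*

By Theorem 2(iii), learning is complete in all these problems.

**Theorem 3.** *Assume (6.1) and (6.2), with $\beta(h)=\varepsilon h^2$ and $0<\varepsilon H^2\le\bar\beta$. Fix any $(h_1,\mu_0)$.*

(i) *If $\eta=0$, every optimal policy satisfies*

$$L_t\sim\sqrt{2I_1\lambda t}\quad\mathbb P_1\text{-a.s.},\qquad\qquad -\log R_t\sim2\sqrt{J\lambda t}.$$

(ii) *If $\eta\in(0,1]$, every optimal policy has the form (3.1). Nevertheless, the supremum of $R_t$ over $\eta\in(0,1]$ and over optimal policies equals $\exp\{-(2+o(1))\sqrt{J\lambda t}\}$.*

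Part (i) shows that optimality and Assumptions A and B do not yield BMM's exponential rate, even when learning is complete. There is no conflict with their theorem, because the DM's thresholds tend to zero. The example has $\Gamma(1)=0$, which is a boundary case. Part (ii) shows that this boundary determines the best uniform bound over problems to which their theorem does apply.

Our last result fills the range between square-root and linear growth.

**Theorem 4.** *Assume (6.1). Let $\ell:[0,\infty)\to[0,\infty)$ be continuous, concave, and continuously differentiable on $(0,\infty)$. Suppose that $\ell(0)=0$, that $\ell'(t)\to0$, and that $\ell(t)\ell'(t)\ge I_1\lambda$ for all large $t$. Then there are payoffs (6.2), with $\eta=0$ and $\max\beta\le\bar\beta$, such that for every $(h_1,\mu_0)$ and every optimal policy,*

$$L_t\sim\ell(t)\quad\mathbb P_1\text{-a.s.}$$

The theorem covers $C\sqrt t$ for every $C\ge\sqrt{2I_1\lambda}$, and $Ct^a$ for every $C>0$ and $a\in(1/2,1)$. It also covers $t/\log t$, suitably modified for small $t$. Proposition 2 and Theorems 3 and 4 are proved in Appendix C.

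## 7 Appendix A: Proof of Theorem 1

In all the appendices, $C$ denotes a finite constant that may change from line to line. It does not depend on the date, the history or the policy.

**Part (i).** As a maximum of uniformly bounded affine functions, $W(h,\cdot)$ is convex and Lipschitz, uniformly in $h$. In particular $\Gamma$ is continuous.

Write $W_1=W(\cdot,1)$, and define

$$V(x,h)=\max\{b(h)-xc(h)+\delta W_1(g_0(h)),\ \delta W_1(g_1(h))\},\qquad D(h)=V(0,h)-V(1,h)\ge0 .$$

Let $\sigma$ be the stationary policy that attains these maxima, experimenting at ties. It is optimal in state $\theta_1$. Conditioning on the first signal gives

$$U_0^\sigma(h)-W_1(h)=\Delta\theta\,hD(h)+\delta\,\mathbb E_0\big[U_0^\sigma(h_2)-W_1(h_2)\big].$$

Iterating from $h_1=q$,

$$U_0^\sigma(q)-W_1(q)=\Delta\theta\ \mathbb E_0\sum_{t\ge1}\delta^{t-1}h_tD(h_t). \tag{7.1}$$

We bound this sum from below. Choosing $d_1=x_1$ and $d_t=1$ thereafter shows that $W_1\ge w:=\underline p\min b>0$. Choose $n\ge1$ with $\delta^n\max b/(1-\delta)\le w/2$, and let $y_j=g_1^j(q)\ge q$. There are two cases.

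- Suppose $G(y_j,1)<0$ for some $j<n$, and take the first such $j$. At $y_j$ the policy chooses $d=0$ after both signals, so $D(y_j)=c(y_j)\ge w$.
- Otherwise, for every $j<n$ we have $W_1(y_j)\le V(0,y_j)=D(y_j)+\delta W_1(y_{j+1})$. Hence $w\le\sum_{j<n}D(y_j)+w/2$, and $D(y_j)\ge w/(2n)$ for some $j<n$.

In both cases $\sigma$ reaches this $y_j$ at date $j+1$ if the first $j$ signals equal one. So (7.1) is at least

$$a:=\Delta\theta\,q\,(\delta p)^n\,w/(2n)>0.$$

Since $\sigma$ is feasible at any belief, $W(q,\mu)\ge W_1(q)+a(1-\mu)$. By convexity, the slope of $W(q,\cdot)$ over $[\mu,\mu']$ is at most its slope over $[\mu,1]$, which is at most $-a$. Thus (i) holds for any $\kappa\le\delta a$.

**Part (ii).** We first show that $W$ is Lipschitz in $h$. Fix a state, and let $K_T$ be the largest Lipschitz constant in $h$ of the $T$-period payoff of any policy. The first action depends only on $x_1$. Conditioning on $x_1$ and using $|g_d'|\le1$ therefore gives $K_{T+1}\le C+\delta K_T$. So the functions $U_i^\sigma$ are uniformly Lipschitz, and

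$$|G(h,\mu)-G(0,\mu)|\le Ch. \tag{7.2}$$

At $h=0$ the signal is uninformative. With $G_0=G(0,\mu)$, the Bellman equation reads

$$(1-\delta)W(0,\mu)=b(0)-pc(0)+pG_0^++(1-p)(G_0-c(0))^+.$$

Consequently

$$\Gamma(\mu)=G_0+\frac{\delta}{1-\delta}\big[pG_0^++(1-p)(G_0-c(0))^+\big].$$

So $G_0$ has the sign of $\Gamma(\mu)$, and $|G_0|\ge(1-\delta)|\Gamma(\mu)|$. By (7.2), for small enough $\kappa$, $G(h,\mu)$ has the sign of $\Gamma(\mu)$ whenever $h<\kappa|\Gamma(\mu)|$. This proves (ii). All the constants used depend on the payoffs only through the stated bounds. ∎

## 8 Appendix B: Proofs of Proposition 1 and Theorem 2

We begin with two preliminary results, valid for any policy. Write $\Delta L_t=L_t-L_{t-1}$.

**Lemma 1.**

(a) *$\Delta L_t$ has the sign of $2x_t-1$, and $\Delta\theta\,h_t\le|\Delta L_t|\le\Delta\theta\,h_t/\underline p$. The sum of $|\Delta L_t|$ over a spell is at most $B:=\Delta\theta H/(\underline p(1-\bar\gamma))$.*

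(b) *$\psi_i(h)$ and $\phi(\alpha,h)$ are nonnegative and nondecreasing in $h$.*

(c) *Let $A_t=\sum_{s\le t}\psi_i(h_s)$. If there are finitely many experiments, $L_t$ has a finite limit. On the event that there are infinitely many, $(2i-1)L_t\sim A_t\to\infty$, $\mathbb P_i$-a.s.*

*Proof.* Part (a) follows from the mean value theorem and the fact that, within a spell, each stock is at most $\bar\gamma$ times the previous one.

For (b), the functions $\psi_i$ and $1-e^{-\phi(\alpha,\cdot)}$ are convex, nonnegative and zero at $h=0$.

The first claim in (c) follows from (a). For the second, each experiment is followed by a stock of at least $q$, so $A_t\to\infty$. The process $M_t=(2i-1)(L_t-L_0)-A_t$ is a $\mathbb P_i$-martingale. By (a) and Pinsker's inequality, $\langle M\rangle_t\le C\sum_{s\le t}h_s^2\le CA_t$. A square-integrable martingale converges a.s. on $\{\langle M\rangle_\infty<\infty\}$ and is a.s. $o(\langle M\rangle_t)$ on the complement (Williams (1991), 12.13–12.14). Hence $M_t=o(A_t)$. ∎

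A *tilt* is a sequence $\alpha_s\in[0,1]$ in which $\alpha_s$ is a function of $x^{s-1}$. Let $\mathbb Q^\alpha$ be the law under which the conditional probability of $x_s$ is proportional to $\mathbb P_1(x_s\mid x^{s-1})^{\alpha_s}\,\mathbb P_0(x_s\mid x^{s-1})^{1-\alpha_s}$.

**Lemma 2.** *For every tilt and every history,*

$$\mathbb P_0(x^t)=\mathbb Q^\alpha(x^t)\exp\Big\{-\sum_{s\le t}\alpha_s\Delta L_s-\sum_{s\le t}\phi(\alpha_s,h_s)\Big\}. \tag{8.1}$$

*Under $\mathbb Q^\alpha$, given $x^{s-1}$, the probability of $x_s=1$ is at least $p$ and the mean of $\Delta L_s$ is $-\partial_\alpha\phi(\alpha_s,h_s)$.*

*Proof.* We have $e^{-\phi(\alpha,h_s)}=\mathbb E_0[e^{\alpha\Delta L_s}\mid x^{s-1}]$. This gives (8.1) and, on differentiating in $\alpha$, the mean. The log odds of $x_s=1$ under $\mathbb Q^\alpha$ are a convex combination of those under $\mathbb P_0$ and $\mathbb P_1$, which gives the bound $p$. ∎

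We also record bounds on the stock. Since $g_0^j(H)\to0$ and $g_0(h)/h\to e^{-\lambda}$ as $h\to0$, for each $\lambda'<\lambda$ we have

$$z_j\le h_{\tau_n+1+j}\le Ce^{-\lambda'j},\qquad0\le j<m_n, \tag{8.2}$$

where the lower bound requires $n\ge1$.

**Proof of Proposition 1.**

*Case $\Gamma(1)\ge0$.* Throughout spell $n$, Theorem 1(i) and Lemma 1(a) give

$$\Gamma(\mu_t)\ge\kappa(1-\mu_t)\ge\tfrac12\kappa e^{-S_n^+-B}.$$

By (8.2), $h_t<\kappa\Gamma(\mu_t)$ at every date of the spell with $t-\tau_n\ge S_n^+/\lambda'+C$. At each such date the spell ends if $x_t=1$, which has conditional probability at least $p$. All the claims for this case follow, with $\rho=1-p$.

*Case $\Gamma(0)\le0$.* Now $-\Gamma(\mu_t)\ge\kappa\mu_t\ge\frac12\kappa e^{-S_n^--B}$ throughout the spell. By Theorem 1(ii), the spell cannot end once $t-\tau_n\ge S_n^-/\lambda'+C$. So $m_n$ is either infinite or at most $S_n^-/\lambda'+C$.

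*Case $\Gamma(1)<0<\Gamma(0)$.* Let $L^*$ be the log odds of the unique zero of $\Gamma$, and put $y_t=L_t-L^*$. By Theorem 1(i) there is $\kappa_1>0$ such that

$$h_t<\kappa_1\min\{|y_t|,1\}\quad\Longrightarrow\quad h_t<\kappa|\Gamma(\mu_t)|. \tag{8.3}$$

Let $t$ be a date of spell $n$, and put $h=h_t$, which is positive by Assumption 1. Set $x^*=1$ if $y_{t-1}\ge0$, and $x^*=0$ otherwise. For an integer $r\ge1$, consider the pattern

$$x_t=\dots=x_{t+r-1}=x^*,\qquad x_{t+r}=1.$$

Its conditional probability is at least $\underline p^{\,r+1}$.

When the pattern occurs, Lemma 1(a) shows that $y_{t+r-1}$ has the sign of $2x^*-1$ and absolute value at least $\Delta\theta\,h$. At every date $s\ge t+r$ of the same spell,

$$h_s\le\bar\gamma^rh,\qquad|y_s-y_{t+r-1}|\le C\bar\gamma^rh.$$

Fix $r$ so large that $C\bar\gamma^r\le\Delta\theta/2$ and $\bar\gamma^r<\kappa_1\Delta\theta/2$. This choice does not depend on $h$. Then $y_s$ keeps its sign and $|y_s|\ge\Delta\theta\,h/2$. As $\Delta\theta\,h<1$, (8.3) applies at all these dates.

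By Theorem 1(ii), if $x^*=0$ the spell ends by date $t+r$. If $x^*=1$, it ends before date $t+r$ or never. Applying this to consecutive blocks of $r+1$ dates yields

$$\mathbb P_i\big(l(r+1)<m_n<\infty\mid\mathcal F_{\tau_n}\big)\le(1-\underline p^{\,r+1})^l,\qquad l\ge0.\qquad∎$$

**Proof of Theorem 2(i).** By Lemma 1(c), it suffices to work on the event that all $\tau_n$ are finite. Put $a_n=A_{\tau_n}$. Then $a_n\ge(n-1)\psi_i(q)$ and $|S_n|\sim a_n$ a.s.

For each $\lambda'<\lambda$, Proposition 1 and the Borel–Cantelli lemma give $m_n\le|S_n|/\lambda'+\sqrt n$ for all large $n$. Hence $\limsup_n m_n/a_n\le1/\lambda$ a.s.

Fix $\lambda'<\lambda$ and $m\ge1$, and let $I^{(m)}=\sum_{j<m}\psi_i(z_j)$. We claim that for all large $n$,

$$a_{n+1}^2-a_n^2\ \ge\ 2a_n(a_{n+1}-a_n)\ \ge\ 2\lambda'I^{(m)}m_n .$$

If $m_n\ge m$, this holds because $a_n\ge\lambda'm_n$ and, by (8.2) and Lemma 1(b), $a_{n+1}-a_n\ge I^{(m)}$. If $m_n<m$, it holds because $a_{n+1}-a_n\ge\psi_i(q)$ and $a_n\to\infty$.

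Summing gives $a_{n+1}^2\ge2\lambda'I^{(m)}\tau_{n+1}-O(1)$. For $\tau_n<t\le\tau_{n+1}$ we have $A_t\ge a_{n+1}-C$. Therefore $\liminf_tA_t^2/t\ge2\lambda'I^{(m)}$. Let $m\to\infty$ and $\lambda'\uparrow\lambda$, and apply Lemma 1(c). ∎

**Proof of Theorem 2(ii).** Suppose $\inf_tR_t=0$. Since $\min\{\mu_t,1-\mu_t\}$ is a bounded supermartingale, it tends to zero a.s. By Lemma 1(c), all $\tau_n$ are then a.s. finite in both states.

We may assume $f(S)\le S^+$. Otherwise we interchange the two states in the argument below. This replaces $L$ by $-L$ and $\alpha$ by $1-\alpha$, and leaves $R_t$ and $J$ unchanged.

Fix $\lambda'<\lambda$ and $m\ge1$, and put $\xi_n=(m_n-S_n^+/\lambda')^+$. By Proposition 1 there is $\nu>0$ with

$$\mathbb E_0[e^{\nu\xi_n}\mid\mathcal F_{\tau_n}]\le C. \tag{8.4}$$

For a history $x^t$, let $n_t$ be the number of experiments before date $t$. For $0\le n\le n_t$, let

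$$m_n^t=\min\{\tau_{n+1},t\}-\tau_n,\qquad\xi_n^t=(m_n^t-S_n^+/\lambda')^+\le\xi_n.$$

The numbers $m_n^t$ add up to $t$. We have

$$R_t\le\sum_{x^t}\min\{\mathbb P_0(x^t),\mathbb P_1(x^t)\},$$

and we split the histories into three classes.

*Class 1: $n_t>t^{2/3}$.* Take the constant tilt $\alpha\equiv1/2$. By (8.1),

$$\sqrt{\mathbb P_0(x^t)\mathbb P_1(x^t)}=\mathbb Q^\alpha(x^t)\exp\Big\{-\sum_{s\le t}\phi(\tfrac12,h_s)\Big\}.$$

More than $t^{2/3}$ of these stocks are at least $q$. So the class contributes at most $\exp\{-\phi(\frac12,q)t^{2/3}\}$.

*Class 2: $n_t\le t^{2/3}$ and $\sum_{n\le n_t}\xi_n^t>t^{3/4}$.* By (8.4) and Markov's inequality, this class has $\mathbb P_0$-probability at most $C^{t^{2/3}+1}e^{-\nu t^{3/4}}$.

*Class 3: all other histories.* Mark the date $\tau_n+m$ whenever $n\ge1$, $S_n>0$ and $m_n\ge m$. Whether date $s$ is marked is determined by $x^{s-1}$. A spell $n\ge1$ with no mark up to date $t$ has $m_n^t\le m+\xi_n^t$, and spell $0$ has $m_0^t\le C+\xi_0^t$. On Class 3 it follows that

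$$\sum_{\text{spells marked by }t}S_n\ \ge\ \lambda't-Ct^{3/4}. \tag{8.5}$$

In particular, for large $t$ there is at least one mark.

For each $N\in\{1,\dots,t\}$, define the tilt

$$\alpha^N_s=\big(1-N^{-1}\#\{\text{marks before date }s\}\big)^+.$$

Consider a Class 3 history with exactly $N$ marks $t_1<\dots<t_N\le t$. Along it, $\alpha^N_s=N^{-1}\sum_j\mathbf 1\{s\le t_j\}$. By (8.5) and Lemma 1(a),

$$\sum_{s\le t}\alpha^N_s\Delta L_s=\frac1N\sum_{j=1}^N(L_{t_j}-L_0)\ge\frac{\lambda't-Ct^{3/4}}N-C.$$

Let $\Phi_m(\alpha)=\sum_{l<m}\phi(\alpha,z_l)$ and $J_m=\int_0^1\Phi_m$. On the $m$ dates ending at $t_j$, the tilt equals $1-(j-1)/N$ and the stocks are at least $z_0,\dots,z_{m-1}$. As $\Phi_m$ is Lipschitz,

$$\sum_{s\le t}\phi(\alpha^N_s,h_s)\ge\sum_{j=1}^N\Phi_m\Big(1-\frac{j-1}N\Big)\ge NJ_m-C.$$

Substituting both bounds in (8.1) and using the inequality between arithmetic and geometric means,

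$$\mathbb P_0(x^t)\le C\,\mathbb Q^{\alpha^N}(x^t)\exp\Big\{-2\sqrt{J_m(\lambda't-Ct^{3/4})}\Big\}.$$

Each $\mathbb Q^{\alpha^N}$ is a probability and $N$ takes at most $t$ values. So Class 3 contributes at most $Ct$ times this exponential.

Together the three bounds give $\liminf_t(-\log R_t)/\sqrt t\ge2\sqrt{J_m\lambda'}$. Let $m\to\infty$ and $\lambda'\uparrow\lambda$. ∎

**Proof of Theorem 2(iii).** If $\Gamma(1)\ge0$, Proposition 1 and Lemma 1(c) show that $\mu_t$ converges a.s. to the truth. This excludes the first alternatives. The payoffs and the policy entered the proof of (ii) only through (8.4), so the uniformity follows from Proposition 1.

If $\Gamma(1)<0$, choose $\bar\mu\in(0,1)$ with $\Gamma(\bar\mu)<0$. Take $h_1<-\kappa\Gamma(\bar\mu)$, and take $L_0$ at least $B$ above the log odds of $\bar\mu$. Throughout spell $0$ we have $\mu_t\ge\bar\mu$ and $h_t\le h_1$. By Theorem 1(ii) the DM never experiments, so $|L_t-L_0|\le B$ for all $t$ and $L_t$ converges. ∎

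## 9 Appendix C: Proofs for the examples

Let $Y_i(h)$ be the value of never experimenting in state $\theta_i$, and let

$$F_i(h)=k(h)+\delta\,[Y_i(g_1(h))-Y_i(g_0(h))].$$

Since $Y_i(h)=b(h)-\pi_i(h)c(h)+\delta Y_i(g_0(h))$, telescoping gives, for every policy,

$$U_i^\sigma(h)=Y_i(h)+\mathbb E_i\sum_{t\ge1}\delta^{t-1}d_t\,[F_i(h_t)-(1-x_t)c(h_t)]. \tag{9.1}$$

Under (6.1) and (6.2) we have $b-\pi_1c=1-(1+k)\pi_1-\beta$. With $\Omega(h):=\Lambda(h)-\Lambda(0)$, this yields

$$F_1(h)=k-(1+k)\chi-\Lambda(h)=\eta-\Omega(h). \tag{9.2}$$

**Proof of Proposition 2.** The function $b$ is nonincreasing, $b-c=-k$ is a negative constant, and $b\ge1/2$ if $\bar\beta\le\underline p/2$. Since $W(q,1)\ge Y_1(q)$, we have $\Gamma(1)\ge F_1(0)=\eta$.

To show that $d_t\le x_t$, compare with the problem that has $b\equiv1$ and the same $k$. There, the policy $d_t=x_t$ has an affine value in state $\theta_i$, with slope $-\theta_i/(1-\delta\gamma-\delta q\theta_i)$. An experiment therefore lowers the discounted continuation value by

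$$\frac{\delta q\theta_i}{1-\delta\gamma-\delta q\theta_i}\in\Big[0,\frac{\chi}{1-\chi}\Big]\subseteq[0,k].$$

So this policy solves the Bellman equation in both states, and is optimal at every belief. The value of the comparison problem is thus nonincreasing in $h$.

Flow payoffs in the two problems differ by at most $\bar\beta/\underline p$, so values differ by at most $\bar\beta/(\underline p(1-\delta))$. In the original problem, the gain from experimenting at $x_t=0$ is therefore at most

$$-\frac12+\frac{2\bar\beta}{\underline p(1-\delta)},$$

which is negative for small $\bar\beta$.

Finally, let $\hat\mu(h)$ be the posterior after $x=0$ at stock $h$, from a fixed positive prior. Assumption B asks that $p+\gamma h[\theta_0+\Delta\theta\,\hat\mu(h)]$ be increasing. If $2\theta_1H<1-p$, then for $h>0$,

$$\frac{d}{dh}\log\hat\mu(h)=(1-\hat\mu(h))\frac{d}{dh}\log\frac{1-\pi_1(h)}{1-\pi_0(h)}\ge-\frac{\theta_1}{1-\pi_1(h)}>-\frac1h .$$

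So $h\hat\mu(h)$ is increasing, as required. ∎

The next lemma locates the stock at which the DM resumes experimenting.

**Lemma 3.** *In the setting of Proposition 2, suppose that $\eta=0$ and that $\Omega>0$ on $(0,H]$. Then $\Gamma(1)=0$, and there is $K$ such that under any optimal policy:*

(a) *$d_t=1$ only if $\Omega(h_t)\le K(1-\mu_t)$;*

(b) *$d_t=1$ if $x_t=1$, $1-\mu_t\le1/K$ and $\Omega(h_t)\le(1-\mu_t)/K$.*

*Proof.* By (9.1) and (9.2), $W(\cdot,1)=Y_1$. Hence $\Gamma(1)=0$ and $G(h,1)=-\Omega(h)$. An experiment requires $G(h_t,\mu_t)\ge0$, and $G$ is Lipschitz in $\mu$. This proves (a), for any initial stock in $[0,H]$.

For (b), let

$$a:=F_0(0)=F_0(0)-F_1(0)=\delta\,[Y_0(q)-Y_1(q)]>0,$$

$$X(h,\mu):=W(h,\mu)-\mu Y_1(h)-(1-\mu)Y_0(h)\ge0.$$

Apply (9.1) to a policy that is optimal from $(h,\mu)$. As $F_1\le0$,

$$X(h,\mu)\le(1-\mu)\,\mathbb E_0\sum_{t\ge1}\delta^{t-1}d_tF_0(h_t).$$

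Fix a horizon $T$ and let $\mu\to1$. By Lemma 1(a), $\mu_t\to1$ uniformly over $h$ and over histories of length at most $T$. By (a), the stocks at which experiments occur up to date $T$ tend to zero uniformly. After one experiment the stock stays above $\gamma^Tq$ through date $T$, so for $\mu$ near one there is at most one experiment by that date. The expectation above is then at most $a+o(1)+C\delta^T$.

Since $T$ is arbitrary, $\sup_hX(h,\mu)\le(1-\mu)(a+o(1))$ as $\mu\to1$. Therefore

$$\begin{aligned}G(h,\mu)&=\mu F_1(h)+(1-\mu)F_0(h)+\delta\,[X(g_1(h),\mu)-X(g_0(h),\mu)]\\&\ge-\Omega(h)+(1-\mu)\,[F_0(h)-\delta a-o(1)].\end{aligned}$$

For large $K$, the hypotheses of (b) force $h_t$ to be near zero and $\mu_t$ to be near one. The last bracket then exceeds $(1-\delta)a/2>1/K$, and $G(h_t,\mu_t)>0$. ∎

**Proof of Theorem 4.**

*Construction.* The hypotheses imply that $\ell'>0$ and that $\ell$ is unbounded. Define

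$$u(y)=I_1\lambda\,(\ell^{-1})'(y),\qquad y>0.$$

Then $u$ is nondecreasing, $u(y)\to\infty$, and $u(y)\le y$ for large $y$. For $n\ge2$, let $r_n=\max\{e^{-u(n)},n^2e^{-n}\}$. This sequence is nonincreasing and tends to zero, and $-\log r_n\sim u(n)$.

Take a nondecreasing, continuously differentiable $\varsigma$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put

$$\omega(y)=\sum_{n\ge2}e^{-n}\varsigma(y/r_n),\qquad\beta(h)=\bar\beta\,\omega(h-q).$$

Since $\sum_ne^{-n}/r_n\le\sum_nn^{-2}$, the function $\omega$ is continuously differentiable. It is nondecreasing, less than one, zero on $(-\infty,0]$ and positive on $(0,\infty)$. It also satisfies

$$\omega(r_n)<e^{-n}\le\omega(2r_n). \tag{9.3}$$

As $\beta$ vanishes on $[0,q]$, we have $\Lambda(0)=0$. Every term of $\Lambda(h)$ is nonnegative. For $h>0$, let $j\ge0$ be the first index with $\gamma^{j+1}h\le q$. Then $\gamma^j(q+\gamma h)>q$: this is clear for $j=0$, and for $j\ge1$ it follows from $q+\gamma h\ge h$ and $\gamma^jh>q$. So the $j$-th term is positive and $\Omega(h)>0$.

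For small $h$ only the term $j=0$ is nonzero, and $\Omega(h)=\delta\bar\beta\,\omega(\gamma h)$. Lemma 3, Lemma 1(a) and (9.3) now give an integer $C_1$ with the following property. Whenever $S_n\ge C_1+2$, at every date $t$ of spell $n$,

$$d_t=1\ \Rightarrow\ h_t\le C_1r_{\lfloor S_n\rfloor-C_1},\qquad\quad h_t\le r_{\lfloor S_n\rfloor+C_1}\ \Rightarrow\ d_t=x_t. \tag{9.4}$$

*Information per spell.* Work under $\mathbb P_1$. By Proposition 1 and Lemma 1(c), a.s. all $\tau_n$ are finite and $S_n\to\infty$. By (9.4), $h_{\tau_n}\to0$, and so $m_n\to\infty$ by (8.2). For $n\ge1$ the stocks in spell $n$ are

$$h_{\tau_n+1+j}=z_j+\gamma^{j+1}h_{\tau_n}\in[\gamma^jq,\gamma^jH],\qquad0\le j<m_n. \tag{9.5}$$

Dominated convergence gives $A_{\tau_{n+1}}-A_{\tau_n}\to I_1$. By Lemma 1(c), $S_n\sim I_1n$.

*Time per spell.* Let $\zeta_n$ be the number of dates of spell $n$ with $h_t\le r_{\lfloor S_n\rfloor+C_1}$, with $\zeta_n=0$ if $S_n<C_1+2$. Whether a date is counted is known one period in advance, and each counted date ends its spell with conditional probability at least $p$. Lévy's extension of the Borel–Cantelli lemma (Williams (1991), 12.15) gives $\sum_{j<n}\zeta_j=O(n)$ a.s.

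By (9.4) and (9.5), for large $n$,

$$-\log r_{\lfloor S_n\rfloor-C_1}-C\ \le\ \lambda m_n\ \le\ -\log r_{\lfloor S_n\rfloor+C_1}+C+\lambda\zeta_n .$$

Sum these bounds, using $S_n\sim I_1n$, $-\log r_n\sim u(n)$ and the monotonicity of $u$. Terms of order $n$ are negligible because $u\to\infty$. For every $\nu\in(0,1)$ and all large $n$ we obtain

$$(1-\nu)\int_0^nu\big((1-\nu)I_1y\big)\,dy\ \le\ \lambda\tau_n\ \le\ (1+\nu)\int_0^nu\big((1+\nu)I_1y\big)\,dy .$$

By the definition of $u$, this says that

$$\ell^{-1}\big((1-\nu)I_1n\big)\le\tau_n\le\ell^{-1}\big((1+\nu)I_1n\big).$$

Thus $\ell(\tau_n)\sim I_1n\sim S_n$. For $\tau_n<t\le\tau_{n+1}$ we have $|L_t-S_n|\le B$ and $\ell(\tau_n)\le\ell(t)\le\ell(\tau_{n+1})$. Hence $L_t\sim\ell(t)$. ∎

**Proof of Theorem 3(i).** For $\beta(h)=\varepsilon h^2$,

$$\Omega(h)=\frac{2\varepsilon\delta\gamma q}{1-\delta\gamma^2}\,h .$$

Lemma 3 therefore gives (9.4) with $r_n=e^{-n}$. The last two steps of the preceding proof apply with $u(y)=y$, that is, with $\ell(t)=\sqrt{2I_1\lambda t}$. This proves the almost sure claim.

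Theorem 2 gives the upper bound on $R_t$. For the lower bound we use Lemma 3(a) in the form

$$d_t=1\ \Rightarrow\ h_t\le Ce^{-L_t}. \tag{9.6}$$

*The change of measure.* Let $N$ be large. Let $T_0$ be the first experiment date at which $L\ge2N^{2/3}$, and let $T_1<\dots<T_N$ be the next $N$ experiment dates. Put $Z_j=L_{T_j}$, so that $Z_0\in[2N^{2/3},2N^{2/3}+B]$. Define the tilt

$$\alpha_s=N^{-1}\#\{1\le j\le N:\ T_j\ge s\},$$

and let $\mathbb Q=\mathbb Q^\alpha$. The tilt equals $1$ up to $T_0$, and $1-j/N$ on $(T_j,T_{j+1}]$.

Up to $T_0$ the law $\mathbb Q$ agrees with $\mathbb P_1$, so $T_0$ is $\mathbb Q$-a.s. finite. So is $T_N$: the first case in the proof of Proposition 1 uses only that each signal equals one with conditional probability at least $p$, and this holds by Lemma 2.

*One spell.* Suppose $j<N$ and $Z_j\ge N^{2/3}$. By (9.6) and Lemma 1(a), both $h_{T_j}$ and $h_{T_{j+1}}$ are at most $Ce^{-Z_j}$. With (9.5), this gives

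$$T_{j+1}-T_j\ge Z_j/\lambda-C. \tag{9.7}$$

The function $\phi$ is smooth on $[0,1]\times[0,H]$ and vanishes at $h=0$. So $\Phi$ is twice continuously differentiable. The same two bounds on the stock, with (9.5), also give

$$\begin{aligned}\sum_{T_j<s\le T_{j+1}}\phi(\alpha_s,h_s)&=\Phi(1-j/N)+O(1/N),\\ \sum_{T_j<s\le T_{j+1}}\partial_\alpha\phi(\alpha_s,h_s)&=\Phi'(1-j/N)+O(1/N).\end{aligned} \tag{9.8}$$

Here and below, error terms are uniform in $j$ and in the history. By Lemma 2, on $\{Z_j\ge N^{2/3}\}$,

$$\mathbb E_{\mathbb Q}[Z_{j+1}-Z_j\mid\mathcal F_{T_j}]=-\Phi'(1-j/N)+O(1/N). \tag{9.9}$$

*The typical path under $\mathbb Q$.* Let

$$M_j=\sum_{l<j}\big(Z_{l+1}-\mathbb E_{\mathbb Q}[Z_{l+1}\mid\mathcal F_{T_l}]\big).$$

This is a martingale with increments bounded by $2B$. By Doob's inequality, the event

$$E=\Big\{T_N<\infty,\ \max_{j\le N}|M_j|\le\tfrac12N^{2/3}\Big\}$$

has $\mathbb Q(E)\ge1-16B^2N^{-1/3}$.

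If $Z_l\ge N^{2/3}$ for all $l<j$, then (9.9) and $\Phi(1)=0$ give

$$Z_j=Z_0+N\Phi(1-j/N)+M_j+O(1).$$

On $E$ the right side is at least $N^{2/3}$, because $\Phi\ge0$. By induction, on $E$ and for every $j\le N$,

$$Z_j\ge N^{2/3},\qquad Z_j=N\Phi(1-j/N)+O(N^{2/3}).$$

Using (9.7), (9.8) and $\phi(1,h)=0$, we conclude that on $E$

$$T_N\ge JN^2/\lambda-O(N^{5/3}),\qquad\sum_{s\le T_N}\phi(\alpha_s,h_s)=JN+O(1),$$

$$\sum_{s\le T_N}\alpha_s\Delta L_s=\frac1N\sum_{j=1}^N(Z_j-L_0)=JN+O(N^{2/3}).$$

Summing (8.1) over the histories $x^{T_N}$ that make up $E$ yields

$$\mathbb P_0(E)\ge\exp\{-2JN-O(N^{2/3})\}.$$

*Conclusion.* Fix $\nu>0$ and take $N=\lceil(1+\nu)\sqrt{\lambda t/J}\rceil$. For large $t$, on $E$ we have $T_N\ge t$ and $\mu_{T_N}>1/2$. Optional sampling for the bounded supermartingale $\min\{\mu_s,1-\mu_s\}$ gives

$$R_t\ge\mathbb E\big[(1-\mu_{T_N})\mathbf 1_E\big]=(1-\mu_0)\,\mathbb P_0(E).$$

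Hence $\limsup_t(-\log R_t)/\sqrt t\le2(1+\nu)\sqrt{J\lambda}$. Let $\nu\downarrow0$. ∎

**Proof of Theorem 3(ii).** Let $\eta>0$ and fix an optimal policy. Set $\bar h_t=H+1$ if it experiments after the history $(x^{t-1},1)$, and $\bar h_t=h_t$ otherwise. In the second case, Theorem 1 and Proposition 2 give $h_t\ge\kappa\Gamma(1)\ge\kappa\eta$. Since $d_t\le x_t$, the policy has the form (3.1).

A single $\kappa$ serves for all $\eta\in[0,1]$. The upper bound on the supremum therefore follows from Theorem 2(iii).

For the lower bound, take $\eta_j\downarrow0$ and corresponding optimal policies $\sigma^j$. Along a subsequence they converge, history by history, to a policy $\sigma$. The expected payoff is jointly continuous in $\eta$ and the policy, so $\sigma$ is optimal at $\eta=0$. For each $t$, the number $R_t$ depends on only finitely many decisions and not otherwise on $\eta$. It is therefore the same under $\sigma^j$ and $\sigma$ for large $j$ in the subsequence. So the supremum is at least the error probability of $\sigma$, to which part (i) applies. ∎

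**Remark.** Theorem 2(i) fails without geometric depreciation. Take $g_0(h)=h(1+h^3)^{-1/3}$, $g_1\equiv H$, $\theta_0>0$, $b\equiv1$, and a constant $k$ with $0<k<\delta\theta_0(H-g_0(H))$. Then $F_i\le k-\delta\theta_0(H-g_0(H))<0$ in both states, so by (9.1) the DM never experiments. The stock satisfies $h_t^{-3}=h_1^{-3}+t-1$. Since $\psi_i(h)$ is of order $h^2$, the martingale argument in Lemma 1(c) shows that learning is complete, with $|L_t|$ of order $t^{1/3}$.
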